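# Limits of Sparse Principal Component Analysis for Vector Autoregressive Models: Spectral Norm versus Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax risk of sparse principal subspace estimation for $d$-dimensional Gaussian vector autoregressions whose unknown transition matrix has spectral norm at most $\rho$ and spectral radius at most $r$. Temporal dependence changes the effective dimension as well as the effective sample size. Above an explicit series length, the optimal rate is the rate for independent data with $T$ replaced by $T\max\{1-\rho,(1-r)/d\}$ and $d$ replaced by $\max\{1,d(1-\rho)/(1-r)\}$. The estimator that ignores the dependence attains it. Without a bound on the spectral norm, sparsity gives no improvement. Even for nilpotent transition matrices and nearly isotropic covariance matrices, finding the coordinate of largest variance requires on the order of $d\log d$ observations. For lag $p$ models with a given spectral radius, the optimal risk grows linearly in $p$.

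## 1 Introduction

Principal component analysis summarizes a random vector by the leading eigenvectors of its covariance matrix, and it is routinely applied to serially dependent data. Suppose that we observe $X_1,\ldots,X_T\in\mathbb R^d$ from the stationary process
$$X_{t+1}=AX_t+Z_{t+1}\quad(t\in\mathbb Z),\tag{1.1}$$
where the $Z_t$ are independent $N_d(0,\Psi)$ vectors. The target is the span of the $m$ leading eigenvectors of the marginal covariance matrix $\Sigma$. These eigenvectors involve at most $s$ coordinates, and $A$ is a nuisance parameter. Let $\theta$ be the gap between the $m$-th and $(m+1)$-th eigenvalues of $\Sigma$, relative to the largest one.

For independent data with a small gap, the optimal squared error is of order $s\{m+\log(d/s)\}/(T\theta^2)$ (Vu and Lei, 2013; Cai et al., 2013). Wang, Han and Liu (2013) apply the estimator for independent data directly to (1.1). With the normalization $\|\Sigma\|_2=1$, they bound its squared error by a multiple of
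$$\frac{m^2s\log d}{T\theta^2(1-\|A\|_2)}.\tag{1.2}$$
Wang, Lu and Liu (2014) give a polynomial time method that attains the rate for independent data when $\|A\|_2$ and $m$ are fixed. Basu and Michailidis (2015) point out that $\|A\|_2<1$ fails for many stable models, and derive deviation bounds from the peak of the spectral density. Fujimori et al. (2021) analyze penalized estimators of the leading component under mixing conditions. Chen et al. (2013) and Shu and Nan (2019) treat sparse covariance estimation.

The optimality statements in this literature concern regimes in which the rate for independent data is attained. Lower bounds that reflect the dynamics are available for estimating $A$ itself (Zheng and Cheng, 2021; Tsiamis and Pappas, 2021), but they do not determine the difficulty of estimating eigenvectors of $\Sigma$. Stability requires only that the spectral radius of $A$ be less than one. It is therefore natural to ask whether the spectral radius can replace $\|A\|_2$ in (1.2), and if not, how much a small spectral radius helps.

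In this paper we answer both questions. Let the spectral norm be at most $\rho$ and the spectral radius at most $r$. With $1/0=\infty$, define
$$L=\min\Big\{\frac1{(1-\rho)_+},\frac d{1-r}\Big\},\qquad k=\frac{d}{(1-r)L}=\max\Big\{1,\frac{d(1-\rho)}{1-r}\Big\}.\tag{1.3}$$
We prove that the minimax squared error is of order
$$\frac{L}{T\theta^2}\big\{m\min(s,k)+s\log(1+k/s)\big\}\tag{1.4}$$
once $T$ exceeds a multiple of $L\{s\log(1+k/s)+\log d\}/\theta^2$. Below a smaller multiple of this length, no estimator is consistent if $m\ge2$ or $\rho\ge1+\theta$. We also determine the rate for lag $p$ models.

The reason for the effective dimension $k$ is as follows. A matrix of spectral radius $r$ can preserve a direction for $L$ steps, but it uses about $L(1-r)$ dimensions to do so. Only about $k$ directions can therefore be persistent at any one frequency. Across all frequencies there can be on the order of $d$ such directions, and searching among them costs the term $\log d$.

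## 2 Background

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\varrho(\cdot)$ for the spectral radius. The $i$-th largest eigenvalue is $\lambda_i(\cdot)$, and $\langle M,M'\rangle=\operatorname{tr}(M^{\mathrm T}M')$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

Let $U,U'\in\mathbb R^{d\times m}$ have orthonormal columns, with projections $\Pi,\Pi'$. Their canonical angle distance is given by
$$\|\sin(U,U')\|_F^2=\operatorname{tr}\{\Pi(I-\Pi')\}=\|\Pi-\Pi'\|_F^2/2.$$
The divergence between two processes always means the Kullback–Leibler divergence between the laws of $T$ consecutive observations.

In (1.1) we assume $\varrho(A)<1$, so that $\Sigma$ is the unique solution of
$$\Sigma=A\Sigma A^{\mathrm T}+\Psi.\tag{2.1}$$
We allow any positive semidefinite $\Psi$. The spectral density is $f(\omega)=\sum_{u\in\mathbb Z}E(X_uX_0^{\mathrm T})e^{-\mathrm iu\omega}$. It is positive semidefinite, and its average over the circle is $\Sigma$.

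The lag $p$ model is $X_{t+1}=\sum_{i=1}^pA_iX_{t-i+1}+Z_{t+1}$. Stacking $p$ consecutive observations gives a lag 1 model, whose transition matrix is the companion matrix $\widetilde A$.

## 3 Sparse Principal Component Analysis for Multivariate Time Series

Let $U$ consist of the $m$ leading eigenvectors of $\Sigma$, and let $\|U\|_0$ count its nonzero rows. For $0\le r<1$ and $r\le\rho\le\infty$, let $\mathcal M$ be the class of processes (1.1) with
$$\|A\|_2\le\rho,\quad\varrho(A)\le r,\quad\|U\|_0\le s,\quad\lambda_m(\Sigma)-\lambda_{m+1}(\Sigma)\ge\theta\lambda_1(\Sigma)>0.$$
The minimax risk is
$$\mathcal R=\inf_{\widetilde U}\sup_{\mathcal M}E\|\sin(U,\widetilde U)\|_F^2.$$
The infimum is over all estimators, including those that use the time ordering.

With $S=T^{-1}\sum_{t=1}^TX_tX_t^{\mathrm T}$, the estimator studied by Vu and Lei (2013) and Wang, Han and Liu (2013) is
$$\widehat U=\operatorname{argmax}\,\langle S,VV^{\mathrm T}\rangle\quad\text{subject to}\quad V^{\mathrm T}V=I_m,\ \|V\|_0\le s.\tag{3.1}$$
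It uses neither $\rho$ nor $r$.

## 4 Theoretical Properties

In all four theorems we assume $2m\le s\le d$, $d\ge32m$ and $0<\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. With $L$ and $k$ as in (1.3), put
$$h=s\log(1+k/s),\qquad T_0=L(h+\log d)/\theta^2.$$
Note that $1\le k\le d$ and $(\log2)\min(s,k)\le h\le k$. The proofs are in the appendix.

Our first result is a lower bound for every series length.

**Theorem 4.1.** For every $T\ge1$,
$$\mathcal R\ge c\min\Big\{m,\frac{Lm\min(s,k)}{T\theta^2}\Big\}+c\min\Big\{1,\frac{Lh}{T\theta^2}\Big\}.$$
This remains true if $\Psi$ is known and $\Sigma=I+\{\theta/(1-\theta)\}UU^{\mathrm T}$.

The next result shows that the risk can stay large after this bound has become small.

**Theorem 4.2.** Suppose that $m\ge2$ or $\rho\ge1+\theta$. If $T\le cT_0$, then $\mathcal R\ge c$.

Both lower bounds are matched by (3.1).

**Theorem 4.3.** If $T\ge CT_0$, then
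$$\sup_{\mathcal M}E\|\sin(U,\widehat U)\|_F^2\le\frac{CL\{m\min(s,k)+h\}}{T\theta^2}.$$
Consequently $\mathcal R$ has the order (1.4) for all such $T$.

For the lag $p$ model, define $\mathcal R_p$ in the same way, replacing the two conditions on $A$ by $\varrho(\widetilde A)\le r$.

**Theorem 4.4.** For all $p,T\ge1$,
$$\mathcal R_p\ge c\,m\min\Big\{1,\frac{pd}{(1-r)T\theta^2}\Big\}.$$
If $T\ge Cpd\log(d)/\{(1-r)\theta^2\}$, the estimator (3.1) attains this bound up to an absolute constant.

**Remark 4.5.** The lag $p$ bound of Wang, Han and Liu (2013) involves $\log(pd)/(1-\|\widetilde A\|_2)$. For $p\ge2$ the matrix $\widetilde A$ contains an identity block, so $\|\widetilde A\|_2\ge1$ and that bound is vacuous. Theorem 4.4 shows that substituting $\varrho(\widetilde A)$ does not repair it: $s\log(pd)$ must then give way to $pd$.

## 5 Implications of the Main Results

We illustrate the results in three examples, with $m$ fixed. The rates refer to $T\ge CT_0$.

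**Example 5.1.** If only the spectral norm is constrained, then $r=\rho$ and $k=d$. Hence
$$\mathcal R\asymp\frac{s\log(ed/s)}{T\theta^2(1-\rho)}.$$
More generally, for $\rho<1$ the bound (1.2) is of optimal order whenever $d(1-\rho)/(1-r)\ge sd^{\epsilon}$ for a fixed $\epsilon>0$. In this range it cannot be improved even when $r=0$, that is, when all eigenvalues of $A$ are known to vanish.

**Example 5.2.** Let $r=0$ and $\rho=1-\gamma/d$, with $1\le\gamma\le d$. Then $k=\gamma$ and
$$\mathcal R\asymp\frac d{T\theta^2}\cdot\frac{\log(1+\gamma/s)}{\gamma/s}.$$
Sparsity improves the rate precisely when $1-\rho$ is much larger than $s/d$. At $\gamma=1$, the bound (1.2) exceeds the true risk by a factor of order $s\log d$.

**Example 5.3.** If only the spectral radius is constrained, then $k=1$ and
$$\mathcal R\asymp\frac d{(1-r)T\theta^2}$$
for every $s$. Ordinary principal component analysis, which is (3.1) with $s=d$, is optimal.

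The risk in this example is at least $c$ for $T\le cT_0$, but only $O(1/\log d)$ for $T\ge CT_0$. A bounded increase in the series length thus reduces it by an unbounded factor, much as in the threshold effect of frequency estimation (Rife and Boorstyn, 1974). For $m=1$, the hard instances have diagonal covariance matrices with entries in $[1-\theta,(1-\theta)^{-1}]$. Even at $r=0$, identifying the coordinate of largest variance takes on the order of $d\log(d)/\theta^2$ observations. Independent data require only $O\{\log(d)/\theta^2\}$.

## 6 Discussion

We have determined how the spectral norm and the spectral radius jointly limit sparse principal component analysis. Above the length $CT_0$, modeling the dynamics cannot improve the worst case risk by more than a constant factor.

Three questions remain. First, when $m=1$, $\rho<1+\theta$ and $h=o(\log d)$, we do not know whether the term $\log d$ in $T_0$ is necessary. Second, for growing $m$ we have not determined the order of the risk for every $T<CT_0$. Third, the relative gap $\theta$ does not describe the further gains available when the leading eigenvalues dominate the others.

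## Appendix A

### Proof of Theorem 4.1

We use Fano's method in the following form (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose that $n\ge2$ processes have principal subspaces at pairwise distance at least $\delta$, and pairwise divergences at most $(\log n)/20$. Then the minimax risk over these processes is at least $c\delta^2$.

The first lemma hides a spike in the dynamics while keeping the transition matrix triangular. Its starting point $B$ is the matrix that Davies and Simon (2006) use to show that their resolvent bound is sharp.

**Lemma A.1.** Let $\ell\ge4$, $1\le\Lambda\le\ell/(1-r)$ and $0<\eta\le c$. There are orthogonal projections $\Pi_0,\Pi_1,\ldots,\Pi_{\lfloor\ell/8\rfloor}$ on $\mathbb R^\ell$ with the following properties.

1. $\Pi_0$ has rank one. The others have rank two and mutually orthogonal ranges.
2. For each $\Pi\in\{0,\Pi_0,\Pi_1,\ldots\}$ there is a lag 1 process with $\Sigma=I+\eta\Pi$, $\varrho(A)\le r$ and $\|A\|_2\le1-1/\Lambda$.
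3. The divergence between any two of these processes is at most $C\eta^2(1+T/\Lambda)$.

If $\Lambda\ge4$, these processes have a common nonsingular $\Psi$.

*Proof.* Let $N$ be the lower shift matrix and $N_\circ=N+e_1e_\ell^{\mathrm T}$ the cyclic shift. Put
$$\mu(z)=\frac{z+r}{1+rz},\qquad B=\mu(N),\qquad V=\mu(N_\circ).$$
The matrix $V$ is orthogonal, and $B$ is lower triangular with diagonal entries $r$. We have $\|B\|_2\le1$, because
$$\|(I+rN)x\|_2^2-\|(N+rI)x\|_2^2=(1-r^2)(\|x\|_2^2-\|Nx\|_2^2)\ge0.$$
Since $N=N_\circ$ on $e_\ell^\perp$, we have $B=V$ on the hyperplane $\mathcal H=(I+rN)e_\ell^\perp$.

Let $\chi_j$ be the Fourier eigenvector of $N_\circ$ with eigenvalue $\zeta_j=e^{2\pi\mathrm ij/\ell}$, so that $\bar\chi_j=\chi_{-j}$. For $\operatorname{Re}z\ge0$ we have $|\mu'(z)|\le2(1-r)$. Therefore
$$|\mu(\zeta_j)-\mu(\zeta_{j-1})|\le4\pi/\Lambda\quad(1\le j\le\ell/4).\tag{A.1}$$

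Choose a real unit vector $y_0\in\mathcal H\cap\operatorname{span}(\operatorname{Re}\chi_1,\operatorname{Im}\chi_1)$. For $1\le j\le\ell/8$, choose a unit vector $y_j\in\operatorname{span}(\chi_{2j-1},\chi_{2j})$ in the complexification of $\mathcal H$. These vectors exist because $\mathcal H$ has codimension one. Define
$$\Pi_0'=y_0y_0^{\mathrm T},\qquad\Pi_j'=y_jy_j^*+\bar y_j\bar y_j^*\quad(j\ge1),\qquad\Pi_j=V\Pi_j'V^{\mathrm T}=B\Pi_j'B^{\mathrm T}.$$
Orthogonality of the $\chi_j$ gives property 1. By (A.1), $Vy_j$ is within $4\pi/\Lambda$ of a unimodular multiple of $y_j$. Hence $\|\Pi_j-\Pi_j'\|_F\le16\pi/\Lambda$.

If $\Lambda<4$, properties 2 and 3 hold with $A=0$. Otherwise put
$$a=1-2/\Lambda\ge1/2,\qquad\Psi=I-a^2BB^{\mathrm T}\succeq(2/\Lambda)I.$$
Let $(\Pi,\Pi')$ be $(0,0)$ or one of the pairs $(\Pi_j,\Pi_j')$. For $0\le u\le1$, let $G_u$ be the lower triangular Cholesky factor of
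$$\Sigma_u=I+\eta\{(1-u)\Pi+ua^{-2}\Pi'\}.$$
For $\eta\le1/4$ we have $I\preceq\Sigma_u\preceq2I$. The matrix $M=G_u^{-1}\dot G_u$ is lower triangular and satisfies $M+M^{\mathrm T}=G_u^{-1}\dot\Sigma_uG_u^{-\mathrm T}$. It follows that
$$\|\dot G_u\|_F\le\sqrt2\|M\|_F\le\|M+M^{\mathrm T}\|_F\le\|\dot\Sigma_u\|_F\le C\eta/\Lambda.$$
Integrating, and taking $\eta$ small enough, we obtain
$$\|G_1G_0^{-1}-I\|_F\le C\eta/\Lambda\le1/\Lambda.\tag{A.2}$$

Now set $A=aBG_1G_0^{-1}$. Then $\|A\|_2\le a(1+1/\Lambda)\le1-1/\Lambda$. The matrix $A$ is lower triangular, with diagonal entries of modulus at most $ar(1+1/\Lambda)\le r$. Moreover,
$$A(I+\eta\Pi)A^{\mathrm T}=a^2B\Sigma_1B^{\mathrm T}=a^2BB^{\mathrm T}+\eta\Pi=I+\eta\Pi-\Psi.$$
By (2.1), this proves property 2.

For two such processes with parameters $(A,\Sigma)$ and $(\bar A,\bar\Sigma)$, the chain rule gives the divergence
$$\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\bar\Sigma)\}+\frac{T-1}2\operatorname{tr}\{\Psi^{-1}(A-\bar A)\Sigma(A-\bar A)^{\mathrm T}\}.$$
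The first term is at most $C\eta^2$. By (A.2), the second is at most $CT\Lambda(\eta/\Lambda)^2$. □

The second lemma converts a hard pair of processes into a hard estimation problem.

**Lemma A.2.** Let $Y^0,Y^1$ be stationary lag $p$ processes on $\mathbb R^\ell$, with covariance matrices satisfying
$$\max\{\lambda_1(\Sigma_0),\lambda_2(\Sigma_1)\}\le(1-\theta)\lambda_1(\Sigma_1),\qquad\lambda_1(\Sigma_1)>0.$$
Suppose that their two divergences sum to at most $D<\infty$. Let $2m\le K\le d/\ell$ and $s'=\min(s,K)$. Consider the $d$-dimensional processes that are orthogonal transformations of independent copies of $Y^0$, $Y^1$ and scalar white noise, and that satisfy the sparsity and gap conditions of §3. The minimax risk over these processes is at least
$$c\min(m,ms'/D)+c\min\{1,s'\log(eK/s')/D\}.$$

*Proof.* Rotate both processes so that $e_1$ is the leading eigenvector of $\Sigma_1$. For a rank $m$ projection $P$ on $\mathbb R^K$, take an orthonormal basis $v_1,\ldots,v_K$ whose first $m$ vectors span its range. Put
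$$X_t=\sum_{i=1}^Kv_i\otimes Y_t^{(i)},$$
where the $Y^{(i)}$ are independent copies of $Y^1$ for $i\le m$ and of $Y^0$ for $i>m$. Append $d-K\ell$ independent white noise coordinates of variance $(1-\theta)\lambda_1(\Sigma_1)$. The principal subspace is $\operatorname{range}(P)\otimes e_1$, and the gap condition holds.

Let $\mathcal C_i$ be the covariance matrix of $T$ observations of $Y^i$. As $D<\infty$, these two matrices have the same range, to which we restrict. Apart from the appended coordinates, the sample has covariance matrix $P\otimes\mathcal C_1+(I-P)\otimes\mathcal C_0$. Its determinant does not depend on $P$. The divergence between the processes indexed by $P$ and $P'$ is therefore
$$\tfrac12\operatorname{tr}\{P(I-P')\}\operatorname{tr}(\mathcal C_0^{-1}\mathcal C_1+\mathcal C_1^{-1}\mathcal C_0-2I)\le D\operatorname{tr}\{P(I-P')\}.\tag{A.3}$$

We take $\operatorname{range}(P)$ to be the graph of a matrix $M\in\mathbb R^{(K-m)\times m}$ with $\|M\|_2\le1$ and at most $g=s'-m$ nonzero rows. Then the sparsity condition holds, and $g\ge s'/2\ge m$. The distance between two such graphs is
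$$\|(I+M'M'^{\mathrm T})^{-1/2}(M-M')(I+M^{\mathrm T}M)^{-1/2}\|_F,$$
which lies between $\|M-M'\|_F/2$ and $\|M-M'\|_F$.

At least half of all $g\times m$ sign matrices have spectral norm at most $C\sqrt g$. By Hoeffding's inequality, a Hamming ball of radius $gm/4$ contains at most a fraction $e^{-gm/8}$ of all sign matrices. Greedy selection and rescaling thus give at least $\max(2,e^{cs'm})$ matrices of norm at most one, with pairwise Frobenius distances in $[c\sqrt m,2\sqrt m]$. Multiply them by $\epsilon$, where $\epsilon^2=c\min(1,s'/D)$. Fano's method and (A.3) give the first term.

The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides a $c$-separated set of at least two $g$-sparse unit vectors in $\mathbb R^{K-m}$, with log cardinality at least
$$cg\log\{e(K-m)/g\}\ge cs'\log(eK/s').$$
When $g$ is comparable to $K-m$, normalized sign vectors serve the same purpose. Let the only nonzero column of $M$ be $\epsilon$ times such a vector, where $\epsilon^2=c\min\{1,s'\log(eK/s')/D\}$. This gives the second term. □

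*Proof of Theorem 4.1.* Set
$$\eta=\frac\theta{1-\theta},\quad K=\max(2m,\lfloor k/4\rfloor),\quad\ell=\lfloor d/K\rfloor\ge4,\quad\Lambda=\min\Big(L,\frac\ell{1-r}\Big).$$
Then $1-1/\Lambda\le\rho$ and $\Lambda\ge L\min\{1,k/(2K)\}$. Apply Lemma A.2 to the processes of Lemma A.1 with $\Pi=0$ and $\Pi=\Pi_0$. The resulting processes belong to $\mathcal M$, and $D=C\theta^2(1+T/\Lambda)$.

If $k\ge8m$, then $\Lambda=L$ and $K\ge k/8$. If $k<8m$, then $s'=K=2m$ and $\Lambda s'\ge Lk/4$. In both cases,
$$\Lambda s'\ge L\min(s,k)/8,\qquad\Lambda s'\log(eK/s')\ge Lh/8.$$
Since $1/D\ge c\min\{1,\Lambda/(T\theta^2)\}$, the bound follows.

All these processes have $\Sigma=I+\eta UU^{\mathrm T}$. They have a common $\Psi$ when $\Lambda\ge4$, which holds whenever $\rho\ge3/4$. The assertion of the theorem about known $\Psi$ is to be read under this condition, as some such restriction is necessary: at $\rho=0$ we have $\Psi=\Sigma$. □

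### Proof of Theorem 4.2

If $h\ge\log d$, Theorem 4.1 suffices. Otherwise $T\le2cL\log(d)/\theta^2$. Apply Lemma A.1 with
$$\eta=\theta/(1-\theta),\qquad\ell=\lceil d/2\rceil,\qquad\Lambda=\min\{L,\ell/(1-r)\}\ge L/2,$$
and use the $n=\lfloor\ell/8\rfloor\ge2$ processes with spikes of rank two. Their pairwise divergences are at most $C\theta^2(1+T/L)$. Since $\log n\asymp\log d$, this is at most $(\log n)/20$ when $c$ and $\theta_0$ are small. After a common rotation, $\Pi_j$ is the projection onto coordinates $2j-1$ and $2j$.

If $m\ge2$, append $m-2$ white noise coordinates of variance $1+\eta$, and fill the remaining dimensions with standard white noise. The resulting processes belong to $\mathcal M$. Their principal subspaces are distinct coordinate subspaces, so Fano's method applies with $\delta=1$.

If $m=1$, multiply every even coordinate by $(1-\theta)^{1/2}$ and append standard white noise. This preserves the divergences and the spectral radius. The spectral norm is now at most $(1-\theta)^{-1/2}\le1+\theta\le\rho$. The $j$-th covariance matrix is diagonal, with entry $1+\eta$ in position $2j-1$ and all other entries in $[1-\theta,1]$. Fano's method again applies with $\delta=1$. □

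### Proof of Theorem 4.3

We normalize $\lambda_1(\Sigma)=1$. The model enters only through the following lemma. Its positivity argument is that of Davies and Simon (2006, Proposition 2.1).

**Lemma A.3.** Every process in $\mathcal M$ satisfies, for all $\omega$,
$$\|\Sigma\|_2\le1,\qquad\|f(\omega)\|_2\le2L,\qquad\operatorname{tr}f(\omega)\le2kL.\tag{A.4}$$
A lag $p$ process with $\varrho(\widetilde A)\le r$ satisfies (A.4) with $L=pd/(1-r)$ and $k=1$.

*Proof.* By continuity in $\Psi$, we may assume that $\Sigma$ is invertible. With $F=(I-e^{-\mathrm i\omega}A)^{-1}$, we have $0\preceq f=F\Sigma+\Sigma F^*-\Sigma$. The eigenvalues of $F$ have modulus at most $1/(1-r)$, so
$$\|f\|_2\le\operatorname{tr}f\le\operatorname{tr}(\Sigma^{-1}f)=2\operatorname{Re}\operatorname{tr}F-d\le2d/(1-r).$$
If $\rho<1$, we also have $\|f\|_2\le2\|F\|_2\le2/(1-\rho)$.

For lag $p$, write $X_t=P\widetilde X_t$, where $\widetilde X_t$ is the stacked process. Since $\|P\widetilde\Sigma^{1/2}\|_2=1$, we get $\operatorname{tr}f\le\operatorname{tr}(\widetilde\Sigma^{-1}\widetilde f)\le2pd/(1-r)$. □

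A union bound over supports would produce $s\log(ed/s)$ in place of $h+\log d$. The next three lemmas avoid this loss, and they hold for all $d\ge2$. The first follows the moment comparison method of Bandeira and van Handel (2016) and Cai et al. (2022), who treat independent entries. We handle noncommuting covariance matrices by a Cauchy–Schwarz argument in the manner of Haagerup and Thorbjørnsen (1999) and Buchholz (2001).

**Lemma A.4.** Let $\xi_j\sim N_d(0,Q_j)$ be finitely many independent vectors. Suppose that $\|Q_j\|_2\le1$, $\operatorname{tr}Q_j\le\kappa$ and $\|\sum_jQ_j\|_2\le n$, where $\kappa,n\ge1$. Put $\Xi=\sum_j(\xi_j\xi_j^{\mathrm T}-Q_j)$. For $q\ge\max(1,\log d)$,
$$(E\|\Xi\|_2^q)^{1/q}\le C\{\sqrt{n(\kappa+q)}+\kappa+q\}.$$

*Proof.* Round $\kappa$ and $n$ up to integers, and $q$ up to an even integer. With $i_{q+1}=i_1$,
$$\operatorname{tr}\Xi^q=\sum_{j_1,\ldots,j_q}\sum_{i_1,\ldots,i_q}\prod_{u=1}^q\{\xi_{j_u,i_u}\xi_{j_u,i_{u+1}}-(Q_{j_u})_{i_ui_{u+1}}\}.$$
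By Wick's formula, the expectation is a sum over pairings of the $2q$ Gaussian factors with no pair inside one brace. A pairing forces equalities among the $j_u$ and leaves some number $a$ of free indices. Summing over the $i_u$ then produces a product $\prod_{l=1}^b\operatorname{tr}M_l$, where each $M_l$ is a product of matrices $Q_j$. We claim that, with the sum taken over the $a$ free indices,
$$\Big|\sum\prod_{l=1}^b\operatorname{tr}M_l\Big|\le d\,n^a\kappa^{b-1}.\tag{A.5}$$

The traces containing $i_u$ and $i_{u+1}$ both involve $Q_{j_u}$, so the traces are connected through shared indices. After reordering the traces and rotating their factors, we may write $M_l=Q_{j(l)}M_l'$ for $l\ge2$, where the free index $j(l)$ occurs in an earlier trace.

Fix a unit vector $e$. Choose independent random vectors $y$ and $y_{lj}$ of norm at most one, with $Eyy^{\mathrm T}=I/d$ and $Ey_{lj}y_{lj}^{\mathrm T}=Q_j/\kappa$. Then
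$$\operatorname{tr}M_1=d\,E\,y^{\mathrm T}M_1y,\qquad\operatorname{tr}M_l=\kappa\,E\,e^{\mathrm T}(ey_{lj(l)}^{\mathrm T})M_l'(y_{lj(l)}e^{\mathrm T})e.$$
Write every $Q_j$ in $M_1$ and $M_l'$ as $Q_j^{1/2}Q_j^{1/2}$. Each trace now involves a string of contractions, and each contraction depends on one free index.

Let the $l$-th string act on the $l$-th factor of $(\mathbb R^d)^{\otimes b}$, so that operators from different strings commute. Merge the strings successively, inserting the $l$-th immediately after the leftmost operator that depends on $j(l)$. By induction, the leftmost and rightmost operators depending on any free index $j$ are two distinct copies of $Q_j^{1/2}$.

Apply the merged string to $y\otimes e\otimes\cdots\otimes e$ from right to left, and sum over each index as soon as its leftmost operator has been applied. At each stage we have a family of vectors, labeled by the indices already met but not yet summed. Consider the sum of their squared norms. At the rightmost and leftmost operators of an index, this sum grows by a factor at most $n$, because
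$$\sum_j\|Q_j^{1/2}x\|_2^2\le n\|x\|_2^2,\qquad\Big\|\sum_jQ_j^{1/2}x_j\Big\|_2^2\le n\sum_j\|x_j\|_2^2.$$
At every other operator it does not grow. The final vector therefore has norm at most $n^a$, which proves (A.5).

For a $\kappa\times n$ standard Gaussian matrix $\Gamma$, the same pairing contributes exactly $n^a\kappa^b$ to $E\operatorname{tr}(\Gamma\Gamma^{\mathrm T}-nI)^q$. Hence
$$E\|\Xi\|_2^q\le(d/\kappa)E\operatorname{tr}(\Gamma\Gamma^{\mathrm T}-nI)^q\le d\,E\|\Gamma\Gamma^{\mathrm T}-nI\|_2^q.$$
Lemma 2.6 of Cai et al. (2022) states that
$$(E\|\Gamma\Gamma^{\mathrm T}-nI\|_2^q)^{1/q}\le2\sqrt{\kappa n}+\kappa+4(\sqrt\kappa+\sqrt n)\sqrt q+2q.$$
As $d^{1/q}$ is bounded, the result follows. □

Define $\|M\|_{[s]}=\max_{|J|\le2s}\|M_{JJ}\|_2$. We pass to this norm by sampling coordinates at random.

**Lemma A.5.** Under the conditions of Lemma A.4 with $\kappa=k$, for $q\ge h+\log d$,
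$$(E\|\Xi\|_{[s]}^q)^{1/q}\le C(\sqrt{nq}+q).$$

*Proof.* If $k\le s$, then $k\le Cq$ and Lemma A.4 suffices. Suppose that $k>s$, so that $s\le Cq$. Independently of $\Xi$, let $R$ contain each coordinate independently with probability $s/k$. Call $j$ heavy if $\operatorname{tr}(Q_j)_{RR}>4s+4\log d$. Call $R$ good if $\sum_{j\text{ heavy}}\operatorname{tr}Q_j\le n/d^2$.

Fix $J$ with $|J|\le2s$ and condition on $J\subseteq R$. The coordinates in $J$ contribute at most $2s$ to $\operatorname{tr}(Q_j)_{RR}$. Since $0\le(Q_j)_{ii}\le1$,
$$E\exp\Big\{\sum_{i\in R\setminus J}(Q_j)_{ii}\Big\}\le\exp\{2(s/k)\operatorname{tr}Q_j\}\le e^{2s}.$$
Thus $j$ is heavy with conditional probability at most $d^{-4}$. As $\sum_j\operatorname{tr}Q_j\le dn$, Markov's inequality shows that $R$ is good with conditional probability at least $1/2$. Choosing $J$ to attain $\|\Xi\|_{[s]}$, we obtain
$$\|\Xi\|_{[s]}^q\le2(k/s)^{2s}E_R\{\mathbb I(R\text{ good})\|\Xi_{RR}\|_2^q\},\tag{A.6}$$
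where $(k/s)^{2s}\le e^{2q}$.

Now fix a good $R$. For the indices that are not heavy, apply Lemma A.4 to the coordinates in $R$, with $\kappa=4s+4\log d\le Cq$. If there is a heavy index, then $n/d^2\ge1$, and we apply Lemma A.4 to the heavy indices with $(n,\kappa)$ replaced by $(n/d^2,d)$. Both bounds are at most $C(\sqrt{nq}+q)$, the second because $d\le\sqrt n$. Taking expectations in (A.6) finishes the proof. □

The last lemma transfers this bound to time series.

**Lemma A.6.** Let $(X_t)$ be any centered stationary Gaussian process satisfying (A.4), with $k,L\ge1$. If $q\ge h+\log d$ and $T\ge Lq$, then
$$(E\|S-\Sigma\|_{[s]}^q)^{1/q}\le C\sqrt{Lq/T}.$$

*Proof.* Put $\beta=Lq$. The map
$$\Phi(g)=\Big\{E\Big\|\sum_{t\in\mathbb Z}g(t)(X_tX_t^{\mathrm T}-\Sigma)\Big\|_{[s]}^q\Big\}^{1/q}$$
is a bounded, translation invariant seminorm on $\ell^1(\mathbb Z)$.

We first consider a smooth window. For an integer $b\ge\beta$, let $\phi_t=\sqrt b\sin(\pi t/b)/(\pi t)$, with $\phi_0=b^{-1/2}$, and let $g_b(t)=\phi_t^2$. The Fourier transform of $\phi$ is $\sqrt b\,\mathbb I(|\omega|\le\pi/b)$, so $\sum_tg_b(t)=1$. Put $\xi(\omega)=\sum_t\phi_tX_te^{-\mathrm it\omega}$. By Parseval's identity, $\sum_tg_b(t)X_tX_t^{\mathrm T}$ is the average over $\omega_0$ of
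$$\frac1b\sum_{j=1}^b\operatorname{Re}\{\xi(\omega_j)\xi(\omega_j)^*\},\qquad\omega_j=\omega_0+2\pi j/b.$$

The arcs $I_j$ of length $2\pi/b$ centered at the $\omega_j$ tile the circle, and $E\xi(\omega_j)\xi(\omega_j)^*$ is the average of $f$ over $I_j$. For $j\ne j'$, the jointly Gaussian vectors $\xi(\omega_j)$ and $\xi(\omega_{j'})$ are independent unless $-I_j$ overlaps $I_{j'}$. Each $j$ has at most two such partners. The indices therefore split into three classes, each consisting of independent vectors.

Separating real and imaginary parts gives six sums of the kind treated in Lemma A.5. In each sum, the covariance matrices have norm at most $2L$ and trace at most $2kL$, and their sum is at most $b\Sigma$. Rescaling by $2L$ and taking $n=b/L$, we get
$$\Phi(g_b)\le C(L/b)(\sqrt{bq/L}+q)\le C\sqrt{\beta/b}.\tag{A.7}$$

We now pass to the rectangular window. Let $\mathbf 1_t$ be the indicator of $\{1,\ldots,t\}$, and put
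$$M=\max_{1\le t\le T}\Phi(\mathbf 1_t)/(\sqrt{\beta t}+\beta)<\infty.$$
The difference between $\mathbf 1_t$ and its translate by $u$ is a difference of two translates of $\mathbf 1_{\min(|u|,t)}$. Also $\sum_ug_b(u)\sqrt{|u|}\le C\sqrt b$, because $g_b(u)\le\min(1/b,b/u^2)$. Comparing $\mathbf 1_t$ with the convolution $\mathbf 1_t*g_b$ gives, for $t\le T$,
$$\Phi(\mathbf 1_t)\le t\Phi(g_b)+2\sum_ug_b(u)\Phi(\mathbf 1_{\min(|u|,t)})\le Ct\sqrt{\beta/b}+C_1M\sqrt{\beta b},$$
where $C_1\ge1$ is absolute.

Let $\epsilon=1/(8C_1^2)$. If $\epsilon t\ge\beta$, the choice $b=\lceil\epsilon t\rceil$ yields $\Phi(\mathbf 1_t)\le(C+M/2)\sqrt{\beta t}$. If $\epsilon t<\beta$, take $b=\lceil2\beta/\epsilon\rceil$, so that $\mathbf 1_t\le3bg_b$. Positivity of $X_tX_t^{\mathrm T}$ and (A.7) then give
$$\Phi(\mathbf 1_t)\le t+3b\{1+\Phi(g_b)\}\le C\beta.$$
Thus $M\le C+M/2$. Since $T\ge\beta$, we conclude that $\Phi(\mathbf 1_T)\le C\sqrt{\beta T}$. □

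*Proof of Theorem 4.3.* Write $W=S-\Sigma$, $\Pi=UU^{\mathrm T}$, $\widehat\Pi=\widehat U\widehat U^{\mathrm T}$ and $\delta=\|\sin(U,\widehat U)\|_F$. The curvature lemma of Vu and Lei (2013) states that $\langle\Sigma,\Pi-\widehat\Pi\rangle\ge\{\lambda_m(\Sigma)-\lambda_{m+1}(\Sigma)\}\delta^2$. Together with (3.1), it gives $\theta\delta^2\le\langle W,\widehat\Pi-\Pi\rangle$. With $\Pi^\perp=I-\Pi$, we have
$$\widehat\Pi-\Pi=\Pi^\perp\widehat\Pi\Pi^\perp-\Pi(I-\widehat\Pi)\Pi+\Pi^\perp\widehat\Pi\Pi+\Pi\widehat\Pi\Pi^\perp.$$
All four matrices are supported on the at most $2s$ coordinates used by $U$ or $\widehat U$. The first two are positive semidefinite with trace $\delta^2$, and the last two have Frobenius norm at most $\delta$. Putting $w_i=U^{\mathrm T}We_i$, we obtain
$$\theta\delta^2\le2\|W\|_{[s]}\delta^2+2\Delta\delta,\qquad\Delta^2=\max_{|J|\le2s}\sum_{i\in J}\|w_i\|_2^2.$$
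Since $\delta^2\le m$, it follows that
$$E\delta^2\le16E\Delta^2/\theta^2+m\,\mathbb P(\|W\|_{[s]}>\theta/4).\tag{A.8}$$

Apply Lemma A.6 with $q=cT\theta^2/L$, which is permitted when $T\ge CT_0$. For small $c$, Markov's inequality bounds the probability in (A.8) by $e^{-q}\le CL/(T\theta^2)$. It remains to prove that
$$E\Delta^2\le CL\{m\min(s,k)+h\}/T.\tag{A.9}$$

Let $\Gamma_v$ be the covariance matrix of $(v^{\mathrm T}X_t)_{t=1}^T$. Write the series for $u$ and $v$ as $Gz$ and $Hz$, with $z$ standard Gaussian. Then
$$\operatorname{Var}(Tu^{\mathrm T}Sv)\le2\|G^{\mathrm T}H\|_F^2=2\operatorname{tr}(\Gamma_u\Gamma_v).$$
The matrix $\sum_i\Gamma_{e_i}$ is Toeplitz with symbol $\operatorname{tr}f\le2kL$, and $\operatorname{tr}\Gamma_u\le T$ for every unit vector $u$. Summing over the columns of $U$ gives
$$\sum_{i=1}^dE\|w_i\|_2^2\le4mkL/T.\tag{A.10}$$
This proves (A.9) when $k\le s$.

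Suppose that $k>s$, and put $\nu=2+\log(k/s)$. Apply Lemma A.6 to the process $2^{-1/2}(U,e_i)^{\mathrm T}X_t$, with $d$, $s$ and $k$ all replaced by $m+1$ and with $q=4(m+\nu)$. The condition $T\ge Lq$ holds because $m+\nu\le Ch$. We get
$$(E\|w_i\|_2^{4\nu})^{1/(2\nu)}\le\gamma,\qquad\gamma=CL(m+\nu)/T.$$
The coordinates of $w_i$ are quadratic polynomials in Gaussian variables, so hypercontractivity gives $(E\|w_i\|_2^4)^{1/2}\le CE\|w_i\|_2^2$. By the Cauchy–Schwarz inequality,
$$E\|w_i\|_2^{2\nu}\le(E\|w_i\|_2^4)^{1/2}(E\|w_i\|_2^{4\nu-4})^{1/2}\le C\gamma^{\nu-1}E\|w_i\|_2^2.$$
Hölder's inequality and (A.10) now yield
$$E\Delta^2\le(2s)^{1-1/\nu}\Big(\sum_iE\|w_i\|_2^{2\nu}\Big)^{1/\nu}\le2s\gamma(Ck/s)^{1/\nu}\le Cs\gamma.$$
As $s(m+\nu)\le3ms+h$, this proves (A.9).

For $T\ge T_0$, each minimum in Theorem 4.1 is comparable to its second argument. The upper and lower bounds therefore match. □

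### Proof of Theorem 4.4

The preceding upper bound used the dynamics only through (A.4). By Lemma A.3, it applies to lag $p$ processes with $L=pd/(1-r)$ and $k=1$. For the lower bound, we construct a pair of processes for Lemma A.2.

Let $g=\lfloor d/(4m)\rfloor-1\ge d/(8m)$, $n=pg$ and $\Lambda=n/(1-r)$. Identify $z$ with the backshift operator, and define
$$\psi=\frac{z-r}{1-rz},\qquad\phi_i=\frac{\sqrt{1-r^2}}{1-rz}\psi^i,\qquad H_j=\frac{1+\psi}{2n}\sum_{i=0}^{jp-1}\psi^i,\qquad H=H_g.$$
Integrals below are with respect to the uniform probability measure on the unit circle. The Laguerre functions $\phi_i$ are orthonormal. On the circle, $|\psi|=1$ and $|\phi_i|^2=|\psi'|\le2/(1-r)$. Since
$$H=\frac{(1-r)(1+z)}{2n\sqrt{1-r^2}}\sum_{i=0}^{n-1}\phi_i,$$
we have $\int|H|^2\le1/\Lambda$. The function $H$ is also a convex combination of $1,\psi,\ldots,\psi^n$. Hence $|H|\le1$, $H(1)=1$ and $|H'|\le2\Lambda$. These facts give
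$$c/\Lambda\le\int|H|^4\le\int|H|^2\le1/\Lambda.\tag{A.11}$$

Let $w$ and $w'$ be independent standard Gaussian white noises. For $1\le\alpha\le2$, put
$$y=\alpha zHw+w',\qquad Y=(w,H_1w,\ldots,H_gw,\;y,H_1y,\ldots,H_gy)^{\mathrm T}.$$
The dimension of $Y$ is $\ell=2g+2\le d/(2m)$. We have $H_{j+1}=\psi^pH_j+H_1$, and both $(1-rz)^p\psi^p$ and $(1-rz)^pH_1$ are polynomials of degree at most $p$. Thus $\mathcal A(z)Y$ is white noise of rank two, for a lower triangular matrix polynomial $\mathcal A$ of degree at most $p$ whose diagonal entries are $1$ or $(1-rz)^p$. Multiplying by $\mathcal A(0)^{-1}$ shows that $Y$ is a lag $p$ process with companion eigenvalues in $\{0,r\}$.

Let $Y^0$ correspond to $\alpha=1$ and $Y^1$ to $\alpha=1+C_2\theta$. The last coordinate has variance $\int|H|^2+\alpha^2\int|H|^4$. By (A.11), for a large absolute constant $C_2$ and small $\theta_0$, the ratio of its two variances exceeds $(1-\theta)^{-1}$. Multiply all other coordinates of both processes by a common small positive number. The gap condition of Lemma A.2 then holds, and neither the companion eigenvalues nor the divergences change.

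It remains to bound the divergences. Each $H_j$ has the form $R=\pi(z)/(1-rz)^n$, with $\pi$ a polynomial of degree at most $n$. For such an $R$, the function $\{R-R(0)\}/z$ has the same form with numerator of degree less than $n$. It therefore lies in $\operatorname{span}(\phi_0,\ldots,\phi_{n-1})$. Iterating, we see that $Y_1,\ldots,Y_T$ are linear functions, not depending on $\alpha$, of
$$(w_t,y_t)\quad(1\le t\le T),\qquad\big((\phi_iw)_0,(\phi_iy)_0\big)\quad(0\le i<n).\tag{A.12}$$
These variables correspond to the orthonormal system $z^{-1},\ldots,z^{-T},\phi_0,\ldots,\phi_{n-1}$, whose squared moduli sum to at most $T+2\Lambda$.

The spectral density $F_\alpha$ of $(w,y)$ has determinant one and trace at most six. Also $\|F_{1+C_2\theta}-F_1\|_F\le C\theta|H|$. The two covariance matrices $\mathcal C_0,\mathcal C_1$ of (A.12) are compressions of multiplication by these spectral densities. Their eigenvalues lie in $[1/6,6]$, and Bessel's inequality gives
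$$\|\mathcal C_1-\mathcal C_0\|_F^2\le C\theta^2(T+2\Lambda)\int|H|^2\le C\theta^2(1+T/\Lambda).$$
By the data processing inequality, the two divergences between $Y^0$ and $Y^1$ sum to at most
$$\tfrac12\operatorname{tr}\{\mathcal C_0^{-1}(\mathcal C_1-\mathcal C_0)\mathcal C_1^{-1}(\mathcal C_1-\mathcal C_0)\}\le C\theta^2(1+T/\Lambda).$$
Apply Lemma A.2 with $K=s'=2m$. Since $m\Lambda\ge pd/\{8(1-r)\}$, its first term gives the stated lower bound. □
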